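# Bounded First Passage Attention with Chain of Thought Is Turing Complete at a Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax transformer with bounded attention scores and Lipschitz layers loses sensitivity to single tokens as its context grows. If it must choose every token by a fixed margin, it cannot report the first bit of a long input, however long its chain of thought. We show that First Passage Attention (FPA) removes this barrier, and we determine the cost in tokens. For every $L\ge2$, a fixed $L$-layer FPA network of finite strength, without positional encoding or normalisation, simulates a given time-$T$ Turing machine in $O(T^{L/(L-1)})$ tokens. Output symbols are interleaved with scratch tokens. The next-token scores are exactly one-hot in exact arithmetic, and logarithmic precision preserves a constant margin. The exponent is optimal at every depth: a fixed bounded $L$-layer network with constant margin needs $n^{L/(L-1)}/\operatorname{polylog}n$ tokens to copy $n$ bits, and one layer cannot copy at all. If the path minimum is replaced by a path sum, copying needs $\exp(n^{\Omega(1)})$ tokens at every fixed depth. Without chain of thought, two FPA layers retrieve a one-token passkey at every length, provided the text mixes two classes of tokens. No bounded forget-gate network without positional encoding does so at a constant margin.

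## 1 Introduction

A model that extrapolates in length must solve its task with one set of weights at every length, and its decisions should not approach ties as the length grows. For softmax attention these requirements conflict. Bounded scores give each of $t$ keys a weight of order $1/t$, so the influence of a single token vanishes (Hahn, 2020; Veličković et al., 2025; Pasten et al., 2025). Proofs of Turing completeness avoid the conflict through devices such as hard attention, scores that grow with the length, and discontinuous activations (Pérez et al., 2021; Merrill and Sabharwal, 2024; Jiang et al., 2025).

Liu (2026) introduced First Passage Attention (FPA), in which a key is penalised according to how far a learned field has since fallen below its level. A trained FPA model retrieved every passkey at eight times its training length, where the Forgetting Transformer (FoX) of Lin et al. (2025) retrieved a fifth. The accompanying theory concerns the attention weights of one layer, and the constants of its main construction grow with the number of keys. It leaves open whether the path minimum only postpones failure, or changes what a fixed network can do at all lengths.

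We prove that it changes what a fixed network can do. With chain of thought, FPA is Turing complete at a constant margin and needs none of the devices above (Theorem 3.1). The reason is that an FPA head can amplify. Its walk adds up a weak signal over time, and the levels of its keys turn the resulting dip into a change of the output. One layer gains a factor of order $J$ in $J$ steps. Hence $L-1$ layers recover a signal of size $1/T$ in about $T^{1/(L-1)}$ steps.

We also prove that this rate is optimal. In $N$ tokens generated at a constant margin, a bounded $L$-layer network can reveal at most about $N^{1-1/L}$ bits of its prompt. A network whose biases are path sums can reveal only polylogarithmically many (Theorem 3.2). This separates the minimum from the sum at every fixed depth and width, for the function that the whole network computes. Finally, the same amplification gives exact retrieval of a one-token passkey from mixed text of any length, without chain of thought (Theorem 3.5).

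## 2 Bounded First Passage Networks

This section defines the networks and the margin, and describes the building block of the simulation.

**Heads.** Positions are numbered from 1. A head has queries and keys $q_t,k_t\in\mathbb R^d$, values $v_t$, increments $\delta_t$ and a walk $W_t=\sum_{u\le t}\delta_u$. Its output is

$$o_t=\frac{\sum_{s\le t}e^{\langle q_t,k_s\rangle+b_{ts}}\,v_s}{\sum_{s\le t}e^{\langle q_t,k_s\rangle+b_{ts}}}.$$

We call the two sums the *numerator* and the *normaliser*, $\langle q_t,k_s\rangle$ the *content score*, and $e^{b_{ts}}$ the *factor* of key $s$.

An *FPA head* (Liu, 2026) has a strength $\beta>0$, offsets $g_t,h_t$, a field $\phi_t=W_t+g_t$ and levels $\psi_t=W_t+h_t$. Its bias is

$$b_{ts}=\beta\min\Bigl(0,\ \min_{s<u\le t}\phi_u-\psi_s\Bigr),\qquad b_{tt}=0.$$

A *sum head* has $b_{ts}=W_t-W_s$, with increments of either sign. Softmax attention is the case $\delta=0$. ALiBi (Press et al., 2022) has a constant negative increment, and FoX has $\delta_u=\log f_u$ for forget gates $f_u\in(0,1]$.

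**Networks.** A network has a finite vocabulary and $L$ layers, each with finitely many heads. The state $x^0_t$ embeds token $t$. The heads of layer $\ell$ compute $q_t,k_t,v_t,\delta_t,g_t,h_t$ from $x^{\ell-1}_t$. A feed-forward map computes $x^\ell_t$ from $x^{\ell-1}_t$ and the outputs of these heads at $t$. A last map computes the next-token scores from $x^L_t$. No dimension or strength depends on the length.

**Definition 2.1 (Bounded and plain networks).** A network is *bounded* if, for some constant $B$, all these maps are bounded by $B$ and $B$-Lipschitz in the maximum norm. Subject to this, they may depend arbitrarily on the position $t$. A network is *plain* if it embeds tokens as one-hot vectors, no map depends on the position, the feed-forward maps are ReLU networks, and all other maps are affine.

Attention outputs are convex combinations of values. The states of an ordinary network with fixed weights therefore stay in a bounded set, outside which its maps can be clipped. So plain networks are bounded. The same holds for networks with rotary or bounded absolute positional encodings, gated feed-forward layers, and normalisation with a positive stabilising constant.

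**Definition 2.2 (Computing at a margin).** Given a prompt, the network repeatedly appends the token of highest score until it appends a halting token. The appended tokens form its *run*. The run has *margin* $\gamma$ if each of its tokens scores at least $\gamma$ above every alternative. Every token of the vocabulary carries the label 0, the label 1 or no label, and the *output* is the sequence of labels in the run. The network *computes* $f:\{0,1\}^*\to\{0,1\}^*$ *at margin $\gamma$ in $N(n)$ tokens* if, for every $n$ and $z\in\{0,1\}^n$, the run on the prompt $\langle\mathrm s\rangle\,z\,\texttt{?}$ has margin $\gamma$, length at most $N(n)$ and output $f(z)$.

A margin that is independent of the length is also the criterion of Pasten et al. (2025). It ensures that errors below $\gamma/2$ in the scores never change the run.

**Cells.** All heads that we construct have $\beta=\ln8$, $g=0$ and $h\le0$. Write $\rho=e^{-\beta}=1/8$ and $(y)_+=\max(0,y)$. The *depth* of key $s$ at time $t$ is $y_{ts}=W_s-\min_{s\le u\le t}W_u$.

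A *cell* with content $v$ consists of three consecutive keys at the same value of the walk. They have content score zero, offsets $h=0,-1,-2$, and values $-v$, $(1+\rho)v$, $-\rho v$.

**Proposition 2.3 (Cells).** In such a head, key $s$ has the factor

$$e^{b_{ts}}=\rho^{(y_{ts}+h_s)_+},\tag{1}$$

which never increases with $t$. The keys of a completed cell have a common depth $y$, and together they add $F(y)v$ to the numerator, where

$$F(y)=\begin{cases}1-\rho^y,&0\le y\le1,\\ \rho^{y-1}-\rho,&1\le y\le2,\\ 0,&y\ge2.\end{cases}$$

In particular $F(0)=0$, $F(1)=\frac78$, and $\frac78y\le F(y)\le\beta y$ on $[0,1]$.

At finite strength a dead key keeps a positive weight, and many dead keys can outweigh one alive key. Cells remove this interference from the numerator. A cell contributes nothing before the walk dips below it, and nothing once the dip has reached depth two.

## 3 Theory

We state the simulation, the matching lower bound and the result on passkeys. Appendix A contains the proofs. Constants $C,c>0$ may depend on the machine, the network and the margin, but never on a length.

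### 3.1 Every machine at every length

**Theorem 3.1 (Simulation).** Let a multitape Turing machine compute $f$ in time $T(n)\ge n+1$, and let $L\ge2$. Then a plain network with $L$ layers of FPA heads computes $f$ at margin 1 in

$$O\bigl(T(n)^{L/(L-1)}\bigr)$$

tokens. All heads have strength $\ln8$ and content scores in $\{0,\ln2\}$, and every layer after the first has one head. At every step of every run, the scores form a one-hot vector.

In particular, two layers decide every language in $\mathsf P$ at a constant margin with polynomially many tokens.

The first layer stores each stack of the machine as a column of cells. A dip of depth one exposes the top symbol and no other. The normaliser can be of order $T$, so the symbol appears only as a signal of order $1/T$. The network then generates waiting tokens. During the wait, each further layer writes new cells and lowers its walk by the output of the layer below. After $j$ steps, the output of layer $\ell$ has order $j^{\ell-1}/T$.

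Two further ideas give the exact exponent and the margin. First, the walks of the stacks climb during the wait and then return, so a wait of any length adds only a constant to their normalisers. Second, exact counters determine the length of the wait. The network therefore never has to decide whether a slowly growing signal has crossed a threshold.

The theorem uses exact arithmetic. On a sequence of total length $M$, rounding the embeddings and the outputs of all maps and heads to within $cM^{-L}$ leaves a margin of $1/2$ (Appendix A.3). So $O(\log M)$ bits suffice for each of these numbers.

### 3.2 The optimal rate

Fix a network and $\gamma>0$. Let $K(m,N)$ be the number of different halting runs of margin $\gamma$ and length at most $N$, over all prompts of length $m$.

**Theorem 3.2 (Rate).** Let a bounded network have $L$ layers of FPA heads and sum heads, with queries and keys of dimension $d\ge1$. For all $m,N\ge2$ the following hold.

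(a) $\log K(m,N)\le C\,N^{1-1/L}\log^{d+2}(mN)$.

(b) If $L=1$, then $\log K(m,N)\le C\log^{d+2}m$.

(c) If all heads are sum heads, then $\log K(m,N)\le C\log^{d+1}(mN)$.

The proof reconstructs the run from a short description. At accuracy $\eta$, an FPA head sees its prompt through a summary of about $1/\eta$ bits. If the values of the walks are supplied every $\Delta$ steps, each layer after the first enlarges errors by a factor $O(\Delta)$. The description thus needs about $\Delta^{L-1}+N/\Delta$ bits.

A sum head rescales all keys of the prompt by a common factor, so its summary is only polylogarithmic in $1/\eta$. An FPA head changes their relative factors as the dip deepens. This is the source of the gap between (a) and (c).

To *copy* is to compute $f(z)=z$, which requires $2^n$ different runs on the inputs of length $n$.

**Corollary 3.3 (Copying).** Let a network as in Theorem 3.2 copy at a constant margin in $N(n)$ tokens. Then $L\ge2$ and, for large $n$,

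$$N(n)\ge c\bigl(n/\log^{d+2}n\bigr)^{L/(L-1)}.$$

If it has only sum heads, then $N(n)\ge\exp\bigl(cn^{1/(d+1)}\bigr)$ for large $n$.

A Turing machine copies in linear time. So the exponent of Theorem 3.1 is optimal for every $L\ge2$, even when arbitrary bounded positional encodings are allowed.

The usual sum heads obey a stronger bound. Call a sum head *standard* if its increments are identically zero, or are all at most one negative constant. This includes softmax attention and ALiBi. It also includes FoX with sigmoid gates, whose arguments are bounded.

**Proposition 3.4 (Standard heads).** No bounded network of standard heads computes the first bit of its input at a constant margin, with any number of tokens.

For softmax heads this follows from the continuity theorem of Pasten et al. (2025). We include a proof that also covers the decaying heads. Table 1 collects the bounds.

**Table 1. Tokens that a fixed bounded network needs to copy $n$ bits at a constant margin.**

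| Heads | Layers | Tokens |
|---|---|---|
| Softmax, ALiBi, FoX with sigmoid gates | any | impossible |
| Arbitrary sum heads | any | at least $\exp(cn^{1/(d+1)})$ |
| FPA | 1 | impossible |
| FPA | $L\ge2$ | $n^{L/(L-1)}$, up to polylogarithmic factors |

### 3.3 Passkeys without chain of thought

Fix a finite set $P$ of passkey tokens, a set $A$ of tokens and $\kappa>0$. A text of length $t$ is *$\kappa$-mixed* if at least $\kappa t$ positions in $[t/4,t/2]$ hold a token of $A$, and at least $\kappa t$ hold a token outside $A$. A long repetition of a sentence with two different tokens has this property for suitable $A$ and $\kappa$.

**Theorem 3.5 (Passkeys).**

(a) For all $P$, $A$ and $\kappa$ there is a plain two-layer FPA network with the following property. On every $\kappa$-mixed text that contains exactly one passkey token, at any position, the final scores are the one-hot vector of that token.

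(b) Let a bounded network of any depth have only sum heads with $\delta\le0$, and let no map depend on the position. On the texts $\langle\mathrm s\rangle\,\sigma\,(\texttt{ab})^k\,\texttt{?}$ its final scores converge as $k\to\infty$ to a limit that does not depend on the token $\sigma$.

Part (b) allows gates equal to one, so the failure does not come from the sigmoid. In part (a), every attention weight at the final query is $O(1/t)$. The attention is fully dispersed, and the passkey survives in the drift of the walk. In particular, the continuity theorem of Pasten et al. does not extend to FPA.

## 4 Related Work

**Dispersion and continuity.** Hahn (2020) bounded the influence of one token on a soft-attention encoder. Barbero et al. (2024) and Veličković et al. (2025) described related forms of collapse and dispersion. Pasten et al. (2025) proved that a decoder with compact positional encoding is uniformly continuous in the relative Hamming distance, for prompts with the same last token. Chiang and Cholak (2022) restored sharpness through singular layer normalisation or scores scaled by $\log t$. Our networks use neither.

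**Turing completeness.** Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines with hard attention. Li and Wang (2025) use hard attention at constant precision, with offsets chosen from the space bound. For softmax attention, Jiang et al. (2025) use logarithmically scaled scores, Heaviside activations and a designed relative encoding. The networks of Brösamle and Eckstein (2026) depend on a bound on the length, and Kraus et al. (2026) use a growing vocabulary. Yin and Gao (2026) obtain a fixed acceptance gap without positional encoding, by feeding back continuous vectors in place of tokens.

Several of these simulations use fewer tokens than ours, which Corollary 3.3 rules out under our assumptions. We know of no earlier universality theorem for softmax-normalised attention that combines a fixed bounded network, no positional encoding, a finite vocabulary and a constant margin at every step.

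**Path biases and stacks.** The FPA head, its stack form and the permanence of death are due to Liu (2026). Simulating a machine by neural stacks goes back to Siegelmann and Sontag (1995), and Grefenstette et al. (2015) gave a differentiable stack. Frydrych (2026) studies the computational power of extremum stacks used in place of softmax attention. Selective Attention (Leviathan et al., 2025) and Dynamic Context Pruning (Anagnostidis et al., 2023) accumulate pairwise scores. They are not sum heads in our sense, and our lower bounds do not apply to them.

**Techniques.** The function $F$ is an exponential analogue of the linear B-spline, obtained from a finite difference that annihilates $1$ and $\rho^y$. Polynomial approximation of bounded attention is standard (Alman and Song, 2023). Jelassi et al. (2024) bound copying by counting states, and Huang et al. (2025) bound the information that a length-generalising transformer passes across a cut. Our lower bound adds the summary of a prompt under all possible dips, and its trade-off with corrections of the walks.

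## 5 Limitations and Conclusion

**Limitations.** The results concern what networks can represent. The constructions rely on exact cancellations, and we do not show that training finds them or that the trained model of Liu (2026) uses them. The margin is constant, but the internal precision grows logarithmically. Optimality is proved for copying, and particular decision problems may need fewer tokens. The lower bounds are asymptotic for a fixed network, with logarithmic factors that depend on the head dimension.

**Conclusion.** For bounded networks with a constant margin, the choice between a path sum and a path minimum decides whether efficient universal computation is possible. Sum heads cannot copy with polynomially many tokens. With $L\ge2$ layers, FPA simulates time $T$ in $O(T^{L/(L-1)})$ tokens, and no general simulation has a smaller exponent.

## A Proofs

In the constructions, every increment, offset, value and content score that we do not specify is zero. Every state keeps the one-hot vector of its token, so any function of the token is affine in the state. ReLU networks compute positive parts and minima exactly.

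### A.1 Proof of Proposition 2.3

For $s<t$ the bias is $-\beta\,(W_s+h_s-\min_{s<u\le t}W_u)_+$. Since $h_s\le0$, including $u=s$ in the minimum does not change it. This gives (1), which also holds for $s=t$. The depth does not decrease with $t$.

The keys of a cell are consecutive and share a value of the walk, so their depths agree. Their contribution is $v$ times

$$-\rho^y+(1+\rho)\rho^{(y-1)_+}-\rho\cdot\rho^{(y-2)_+}=F(y).$$

The bounds on $[0,1]$ follow from the concavity of $1-\rho^y$. ∎

### A.2 Proof of Theorem 3.1

Put $r=L-1$. We first define the intended run. We then show that, at every prefix of this run, the scores are the one-hot vector of its next token.

**The controller.** A finite controller with finitely many stacks works in rounds $i=1,2,\dots$. In each round it issues one command, and then receives the answer to at most one test. The commands are *push* a symbol on a stack, *lower* a stack, *advance*, *grow*, *write* an output bit, *idle* and *halt*. There are three kinds of test.

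1. Two lowerings of a stack, with no push on it in between, pop that stack. Between them the controller may ask whether the symbol being popped is $\sigma$.
2. After the $k$-th advance, where $1\le k\le n+1$, it may ask whether $z_{n+1-k}=\sigma$. For $k=n+1$ the answer is no for both bits $\sigma$.
3. Before the first advance it may ask whether $i>n$.

The even rounds run the main program. It repeats test 3 until $i>n$, moves the input to a stack, and simulates the Turing machine with two stacks per tape. It then writes the output and halts. This takes $O(T(n))$ rounds.

The odd rounds run a clock on separate stacks. Only the clock issues grow, and it first does so in round 1. Between its $j$-th and $(j+1)$-th grow, it executes $r-1$ nested loops of length $j$ around a body of $2^r$ idle commands. Each loop keeps its length in unary, and moves it to a second stack and back. The clock then lengthens each loop by one.

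If $t_j$ is the round of the $j$-th grow, then

$$(j+1)^r-j^r\le2^rj^{r-1}\le t_{j+1}-t_j\le Cj^{r-1},$$

so $j^r\le t_j\le Cj^r$. Let $J_i$ be the number of grow commands in the first $i$ rounds. Since $t_{J_i}\le i<t_{J_i+1}$, there is a constant $c_0>0$ with

$$c_0\,i\le J_i^{\,r}\le i.\tag{2}$$

**The tokens.** Round $i$ is written as three blocks:

- five *command tokens*;
- an *ascent* of $J_i$ *ticks*, each of four tokens;
- a *descent* of $4J_i$ tokens.

A token records the state of the controller and its own role. The role is its place among the command tokens, its place within a tick, or whether it is the first or a later token of a descent. The vocabulary is therefore finite. The state determines the command and the test, and it is updated at the first token of the descent. The initial state is used only in round 1. The first command token carries the label of a write command, and a halt command is written as the halting token.

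By (2), the run has $O(T\cdot T^{1/r})=O(T^{L/(L-1)})$ tokens.

The current token determines the next one, except in two cases. At the end of a tick we must know whether the ascent is complete and, if it is, the answer to the test. In a descent we must know whether the descent is complete.

**Counting.** Two heads of the first layer detect the ends of these blocks.

**Lemma A.1 (Counter).** Let the increments of a head be a concatenation of blocks $(-1)(+1)^M(-1)^M$, where $M\ge0$ may vary. Let the value be 1 at the steps $+1$ and 0 at the others. At the $k$-th of the final $M$ steps of a block, the output is at least $1/5$ if $k<M$, and at most $1/10$ if $k=M$.

*Proof.* At the first token of a block, let $Z$ be the normaliser and $U$ the numerator. The keys written up to that token keep their factors throughout the block.

At height $H=M-k$ on the way down, the rising keys of the block have total factor $\sum_{u=1}^M\rho^{(u-H)_+}\in[H,H+\frac17]$. Its $k$ final falling keys have total factor in $[1,\frac87]$.

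At the end of a block the walk is at its running minimum. The next token therefore multiplies every factor by $\rho$, and adds a key of factor 1 and value 0. So the next block starts with

$$1\le Z'\le1+\tfrac18\bigl(Z+\tfrac97\bigr),\qquad U'\le\tfrac18\bigl(U+\tfrac17\bigr).$$

The first block has $Z=1$ and $U=0$, so $1\le Z\le2$ and $U\le1/49$ always. For $H\ge1$ the output is at least $1/(1+2+\frac87)>1/5$. For $H=0$ it is at most $(\frac1{49}+\frac17)/2<1/10$. ∎

At these steps, $\min(1,(10o_t-1)_+)$ is exactly the bit that says whether the block is unfinished.

The first counter has increment $+1$ in ascents and $-1$ everywhere else. It detects the end of each descent.

The second counter has increment $-1$ on the prompt, in ascents and on the first token of each descent. It has $+1$ on the other descent tokens. On the five command tokens its increments are

- $(-1,1,1,1,1)$ in round 1;
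- $(1,1,1,1,1)$ for a later grow command;
- $(1,1,1,-1,-1)$ for any other command.

Its increments form blocks as in Lemma A.1, and the ascent of round $i$ starts from height $4J_i$ in the current block. So it detects the end of each ascent.

**Reading.** The remaining heads of the first layer produce a weak signal for the test.

**Lemma A.2 (Signal).** The first layer can compute a number $a^{(1)}$ that vanishes except at the last token of a tick. At the end of tick $j$ of round $i$, its value $a^{(1)}_j$ lies in $[\frac1{64i},\frac1i]$ if the test has the answer yes, and it is zero otherwise.

*Proof.* All heads in this proof have increment $+1$ in ascents and $-1$ in descents. An ascent and its descent do not change the depth of any earlier key. Once both are complete, their own keys have total factor at most $\frac17+\frac87$. Each round also adds five command keys. Since $j\le J_i\le i$, at the end of tick $j$ of round $i$ the generated keys add at most

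$$7i+4j\le11i\tag{3}$$

to the normaliser.

*Stacks.* Each stack has one head, with increment $-1$ on the prompt. The prompt then adds at most $8/7$ to the normaliser, which is at most $16i$ by (3).

A push of $\sigma$ has increment $+2$ on the first command token. The next three tokens form a cell whose content is the unit vector $e_\sigma$. A lowering has increment $-1$ on the first command token.

Let $w$ be the value of the walk after the latest command. By induction, when no pop is in progress, the cells of the symbols on the stack lie at $w,w-2,w-4,\dots$ and have depth 0. The cells of popped symbols have depth at least 2. The first lowering of a pop gives the top cell depth 1, and the second gives it depth 2. Neither changes the depth of the cells below. By Proposition 2.3, the numerator between the two lowerings is $\frac78e_\sigma$, where $\sigma$ is the symbol being popped. Its coordinates answer test 1.

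*Input.* Two heads, I and II, share a walk. It has increment $+1$ on the input bits, 0 on $\langle\mathrm s\rangle$ and $\texttt{?}$, and $-1$ on the first command token of an advance. Head I has content score $\ln2$ on $\langle\mathrm s\rangle$. Head II has content score $\ln2$ on $\texttt{?}$, and offset $h=-1$ on the input bits.

Count a key with content score $\ln2$ twice. In both heads, the levels of the prompt then form the multiset $\{0,1,\dots,n\}$ with one more copy of 0 and one more copy of $n$. The walk does not decrease during the prompt. After $k$ advances, a prompt key of level $\psi$ therefore has factor $\rho^{(\psi-p)_+}$, where $p=n-k$. Generated keys have the same factors in both heads. So the two normalisers are equal, and they are at most $n+3+11i$. This is at most $16i$ when $i>n$.

Give bit $z_u$ the value $e_{z_u}$ in both heads. In coordinate $\sigma$, the input contributes

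$$(1-\rho)\sum_{u>p,\ z_u=\sigma}\rho^{\,u-1-p}$$

to the numerator of II minus that of I. This is at least $7/8$ if $p\ge0$ and $z_{p+1}=\sigma$, and at most $1/8$ otherwise.

In head II only, give the first token of each advance the value $-\frac12$ in both coordinates. After at least one advance, these tokens have total factor in $[1,\frac87]$. The difference of the numerators is now at least $\frac78-\frac47>\frac14$ if test 2 has the answer yes, and negative otherwise. The controller asks this test only when $i>n$.

For test 3, add a coordinate to head I with value $-1$ on the input bits and $+1$ on the first command token of every round. Before the first advance its numerator is $i-n$.

For every test we have thus found a linear function $\lambda$ of the head outputs. It is at least $1/(64i)$ when the answer is yes, and at most zero when the answer is no.

*Cap.* Add the head of a stack that is never used, with value 1 on $\texttt{?}$. Its numerator is 1 and its normaliser lies in $[5i,16i]$. Call its output $\chi$. At the end of a tick, let $a^{(1)}=\min(\chi,(\lambda)_+)$ for the current test. A ReLU network computes this as the sum over all tests of $\min(\iota,\chi,(\lambda)_+)$, where $\iota$ indicates that the token ends a tick and asks that test. ∎

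**Amplifying.** Each layer $\ell=2,\dots,L$ has one head. Its increment is $-1$ outside ascents and $-a^{(\ell-1)}$ within them. The first three tokens of each tick, where $a^{(\ell-1)}=0$, form a cell with content 1. The feed-forward map sets $a^{(\ell)}=\min(\iota,(o_t)_+)$, where now $\iota$ indicates the end of a tick. The increment is affine in the state, because $a^{(\ell-1)}$ vanishes outside ascents.

**Lemma A.3 (Amplifier).** Put $c_1=1/64$ and $c_\ell=c_{\ell-1}/(7\ell)$. In round $i$, for $1\le\ell\le L$ and $1\le j\le J_i$,

$$c_\ell\,\frac{j^{\ell-1}}i\le a^{(\ell)}_j\le\frac{j^{\ell-1}}i$$

if the test has the answer yes. Otherwise $a^{(\ell)}_j=0$.

*Proof.* Lemma A.2 is the case $\ell=1$. Let $\ell\ge2$. The walk of layer $\ell$ never rises.

We first show that the normaliser is at most 2 just before each ascent. Before the first ascent it is at most $8/7$. An ascent of $J$ ticks raises it to at most $2+4J$. The walk then falls by $4J+5$. All offsets are at least $-2$, so by (1) this multiplies each existing factor by at most $\rho^{4J+3}$. The new keys add at most $8/7$, and $\frac87+(2+4J)\rho^{4J+3}\le2$.

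The cells of earlier rounds have depth above 2 and contribute nothing to the numerator. At the end of tick $j$, the numerator is therefore

$$\sum_{k=1}^jF(y_k),\qquad y_k=\sum_{u=k}^ja^{(\ell-1)}_u,$$

and the normaliser is at most $2+4j\le6j$. Unless the answer is yes, every $y_k$ is zero, and so is the output.

Suppose the answer is yes. By induction and (2), $y_k\le j^{\ell-1}/i\le1$. Every tick then has two keys of factor 1 and two of factor at least $\rho$. So the normaliser is at least $\frac94j\ge\beta j$, and $F(y)\le\beta y$ bounds the output by $j^{\ell-1}/i$. From $F(y)\ge\frac78y$, the output is at least

$$\frac7{48j}\sum_{u=1}^ju\,a^{(\ell-1)}_u\ \ge\ \frac{c_{\ell-1}}{7ji}\sum_{u=1}^ju^{\ell-1}\ \ge\ \frac{c_{\ell-1}}{7\ell}\cdot\frac{j^{\ell-1}}i.$$

The output lies in $[0,1]$, so it equals $a^{(\ell)}_j$. ∎

**The next token.** At the last tick of a round, (2) and Lemma A.3 give $a^{(L)}\ge c_0c_L$ if the answer is yes, and $a^{(L)}=0$ otherwise. So $\min(1,a^{(L)}/(c_0c_L))$ is exactly the answer bit. The feed-forward maps carry the two counter bits to the last layer.

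The rule for the next token has finitely many mutually exclusive cases. Each case fixes the current token and those bits that are needed there. Its indicator is the minimum of the token's indicator and the relevant bits or their complements. A bit may be fractional at a position where it is not needed, but every minimum that contains it then also contains a zero. Summing the indicators of the cases that lead to each token gives the one-hot vector of the next token. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Norms are maximum norms, and content scores are at most $dB^2$ in absolute value.

**Lemma A.4 (Stability).** Write $(S,So_t)$ for the normaliser and numerator of a head at time $t$. Suppose that its queries, keys, values, offsets and walk values change by at most $\zeta$ each, where $\zeta$ is below a small constant. Then $(S,So_t)$ changes by at most $C\zeta S$. Any estimate of $(S,So_t)$ with an error of this order determines $o_t$ to within $C\zeta$.

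*Proof.* A minimum is 1-Lipschitz, so each bias and each content score changes by $O(\zeta)$. Each exponential is multiplied by $1+O(\zeta)$, and the values are bounded. Summing gives the first claim, and dividing gives the second. ∎

This also proves the remark on precision in Section 3.1. With rounding errors $\eta$ on a sequence of length $M$, the errors of the states satisfy $\eta_0\le\eta$ and $\eta_\ell\le CM(\eta_{\ell-1}+\eta)$. Hence the scores have error $O(M^L\eta)$.

**The prompt as one head sees it.** Fix a prompt at positions $1,\dots,m$, and let $s\le m<t$. The factor of key $s$ at time $t$ has the form $\omega_s(\theta_t)$, where the function $\omega_s$ depends only on the prompt. For a sum head, $\theta_t=W_t$ and $\omega_s(\theta)=e^{\theta-W_s}$. For an FPA head,

$$\theta_t=\min_{m<u\le t}\phi_u,\qquad\omega_s(\theta)=\exp\Bigl(\beta\min\bigl(0,\ \min_{s<u\le m}\phi_u-\psi_s,\ \theta-\psi_s\bigr)\Bigr),$$

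where an empty minimum is $+\infty$. Put

$$Z(\theta)=\sum_{s\le m}\omega_s(\theta),\qquad G(q,\theta)=\sum_{s\le m}\omega_s(\theta)\,e^{\langle q,k_s\rangle}\,(1,v_s).$$

**Lemma A.5 (Summary).** Let $1/\eta\ge2$ be an integer. For every prompt there is a bit string that determines a function $\tilde G$ with

$$\|\tilde G(q,\theta)-G(q,\theta)\|\le C\eta Z(\theta)\qquad\text{for all }\|q\|\le B,\ \theta\in\mathbb R.$$

Its length is $O(\log^{d+1}(m/\eta))$ for a sum head and $O(\eta^{-1}\log^{d+2}(m/\eta))$ for an FPA head.

*Proof.* First fix one $\theta$ with $|\theta|=O(m)$. For some $R=O(\log(1/\eta))$, the Taylor polynomial $\sum_{|\alpha|\le R}q^\alpha k^\alpha/\alpha!$ is within $\eta$ of $e^{\langle q,k\rangle}$ whenever $\|q\|,\|k\|\le B$. Store, to within $\eta$, the number $\log Z(\theta)$ and the moments

$$Z(\theta)^{-1}\sum_{s\le m}\omega_s(\theta)\,k_s^\alpha\,(1,v_s),\qquad|\alpha|\le R.$$

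Since $\sum_\alpha|q^\alpha|/\alpha!\le e^{dB}$, these numbers determine $G(\cdot,\theta)$ to within $C\eta Z(\theta)$. There are $O(R^d)$ moments of magnitude $e^{O(R)}$, and $|\log Z(\theta)|=O(m)$. So this *record* has $O(\log^{d+1}(m/\eta))$ bits.

For a sum head, $G$ and $Z$ are proportional to $e^\theta$, and the record at $\theta=0$ suffices.

For an FPA head, let $\theta_-$ be the floor of the least of all $\phi_s$ and $\psi_s$ with $s\le m$. Let $\theta_+$ be the ceiling of the largest $\psi_s$. Both are $O(m)$ in absolute value, and we store them. Below $\theta_-$ every $\omega_s$ is proportional to $e^{\beta\theta}$, and above $\theta_+$ every $\omega_s$ is constant. It remains to cover $[\theta_-,\theta_+]$.

Each $\omega_s$ is non-decreasing and at most 1, and $\log\omega_s$ is $\beta$-Lipschitz. The position that defines $\theta_-$ has $\psi_s-\theta_-\le2B+1$. Hence

$$e^{-\beta(2B+1)}\le Z(\theta_-)\le Z(\theta_+)\le m.$$

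On the grid of spacing $\eta$ in $[\theta_-,\theta_+]$, the non-decreasing integer $\lfloor\log_{1+\eta}Z\rfloor$ therefore takes $O(\eta^{-1}\log m)$ values. For each value, store the first grid point at which it occurs, together with the record at that point.

Given $\theta\in[\theta_-,\theta_+]$, let $\theta'$ be the last stored point with $\theta'\le\theta$. Then $Z(\theta)\le e^{\beta\eta}(1+\eta)Z(\theta')$. Because every $\omega_s$ is monotone,

$$\|G(q,\theta)-G(q,\theta')\|\le C\sum_{s\le m}\bigl(\omega_s(\theta)-\omega_s(\theta')\bigr)=C\bigl(Z(\theta)-Z(\theta')\bigr)\le C\eta Z(\theta).$$

So the record at $\theta'$ serves for $\theta$. ∎

**Describing a run.** Fix an integer $1\le\Delta\le N$ and put $1/\eta=C_1\Delta^{L-1}$, for a large integer constant $C_1$. Consider a halting run of margin $\gamma$ and length at most $N$, and choose a prompt that produces it. Its description consists of

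1. the first token of the run;
2. the summary of Lemma A.5 for every head;
3. the value of every walk, to within $\eta$, at the positions $m,m+\Delta,m+2\Delta,\dots$ up to the end of the run.

In the first layer, item 3 includes only position $m$.

A decoder that knows the network, $m$ and $\Delta$ recovers the run token by token. Suppose that it knows the tokens at positions $m+1,\dots,t$. It estimates the states at these positions layer by layer, with error at most $\eta_\ell$ in layer $\ell$. The embeddings are known exactly, so $\eta_0=0$.

In layer $\ell$ it computes the queries, keys, values, offsets and increments to within $B\eta_{\ell-1}$. It estimates each walk by adding estimated increments to the last stored value. The error is at most $\zeta=\eta+B\Delta\eta_{\ell-1}$. This also holds in the first layer, whose increments are exact.

At position $u\in(m,t]$, the pair of normaliser and numerator is

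$$(S,So_u)=G(q_u,\theta_u)+\sum_{m<s\le u}e^{\langle q_u,k_s\rangle+b_{us}}(1,v_s).$$

Substituting the estimates changes this pair by $O(\zeta S)$, by Lemma A.4. At the estimated $\theta_u$ we have $Z=O(S)$, since the content scores are bounded. So replacing $G$ by $\tilde G$ changes the pair by a further $O(\eta S)$. The feed-forward map is Lipschitz, and therefore

$$\eta_\ell\le C(\eta+\Delta\eta_{\ell-1}),\qquad\text{so that}\qquad\eta_\ell\le C\Delta^{\ell-1}\eta\quad(1\le\ell\le L).$$

For large $C_1$, every $\zeta$ is small enough for Lemma A.4, and the scores at $t$ have error below $\gamma/2$. The largest estimated score then identifies token $t+1$. The decoder stops at the halting token. Different runs thus have different descriptions.

**Counting descriptions.** Item 3 takes $O((1+N/\Delta)\log(mN))$ bits.

(a) Item 2 takes $O(\Delta^{L-1}\log^{d+2}(mN))$ bits. Choose $\Delta=\lceil N^{1/L}\rceil$.

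(b) For $L=1$ the accuracy $\eta$ is constant, and item 3 includes only position $m$. The total is $O(\log^{d+2}m)$.

(c) Choose $\Delta=N$. For sum heads the total is $O(\log^{d+1}(mN))$. ∎

**The corollary.** Copying requires $K(n+2,N(n))\ge2^n$. Part (b) excludes $L=1$. For $L\ge2$, the first bound is immediate if $N(n)\ge n^2$. Otherwise $\log((n+2)N(n))=O(\log n)$, and it follows from part (a). For sum heads, part (c) gives $\log((n+2)N(n))\ge cn^{1/(d+1)}$. ∎

### A.4 Proof of Proposition 3.4

Consider pairs of token sequences that differ only at position 2. For a given layer, let $e_t$ be the supremum over such pairs of the distance between their states at $t$. The sequence $e_t$ is bounded. We show by induction on the layer that it tends to zero, which is clear for the embeddings.

In a head of the next layer, interpolate linearly between the two sets of logits $\xi_{ts}=\langle q_t,k_s\rangle+b_{ts}$, and between the two sets of values. With $w_{ts}$ the attention weights, the derivative of the output is

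$$\sum_{s\le t}w_{ts}\bigl(\dot v_s+\dot\xi_{ts}(v_s-o_t)\bigr).$$

If $\delta=0$, then $w_{ts}\le C/t$ along the interpolation, and the outputs differ by at most $C\bigl(e_t+t^{-1}\sum_{s\le t}e_s\bigr)$. If $\delta\le-c$, then $w_{ts}\le Ce^{-c(t-s)}$, and they differ by at most

$$C\sum_{s\le t}e^{-c(t-s)}\sum_{u=s}^te_u.$$

Both bounds tend to zero, and the feed-forward map is Lipschitz. This completes the induction.

For large $n$, changing the first input bit thus changes every score at every position $t\ge n+2$ by less than $\gamma/2$. By induction on the generated tokens, the two inputs have the same run, and hence the same output. ∎

### A.5 Proof of Theorem 3.5

(a) We build one detector for each $\sigma\in P$. A head of the first layer attends uniformly and averages the indicator of $\sigma$. Call its output $\mu_u$. If $\sigma$ is absent, then $\mu_u=0$. If $\sigma$ stands at position $p$, then $\mu_u=1/u$ for $u\ge p$, and $\mu_u=0$ before.

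Two heads of the second layer have the increments

$$\delta_u=-\mu_u-\mathbf 1[\text{token }u\text{ is }\sigma],$$

and their value is the indicator of $A$. The first has $h=0$. The second has $h=-1$ on the tokens of $A$ and $h=0$ elsewhere. If $\sigma$ is absent, all factors equal 1 and the two outputs agree.

Let $\sigma$ stand at $p\le t$, and let $s\in[t/4,t/2]$. The depth of key $s$ is

$$y=\mathbf 1[s<p]+\sum_{u=\max(s+1,p)}^t\frac1u.$$

It is at least 1 if $s<p$, and at least $(t-s)/t\ge\frac12$ otherwise. It is at most $1+\ln4<3$. Hence $\rho^y\ge\rho^3$, and

$$\rho^{(y-1)_+}-\rho^y=\rho^y\bigl(\rho^{-\min(y,1)}-1\bigr)\ge\rho^3.$$

Let $X$ and $X'$ be the total factors of the keys in $A$ in the two heads. Let $Y$ be the total factor of the other keys, which is the same in both. No key has a smaller factor in the second head than in the first. Mixing therefore gives $Y\ge\kappa t\rho^3$ and $X'-X\ge\kappa t\rho^3$. Both normalisers are at most $t$, so the outputs differ by

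$$\frac{X'}{X'+Y}-\frac X{X+Y}=\frac{Y(X'-X)}{(X+Y)(X'+Y)}\ge\kappa^2\rho^6.$$

The score of $\sigma$ is this difference divided by $\kappa^2\rho^6$ and clipped to $[0,1]$. It equals 1 if $\sigma$ is present and 0 otherwise. Tokens outside $P$ have score 0. All normalisers at time $t$ are at least $\kappa t\rho^3$, so all attention weights there are $O(1/t)$.

(b) Consider the infinite text $\langle\mathrm s\rangle\,\sigma\,\texttt{abab}\cdots$, together with the token $\texttt{?}$ appended after any number of periods. We claim that in every layer the states at $\texttt a$, at $\texttt b$ and at $\texttt{?}$ converge, as the position grows, to three limits that do not depend on $\sigma$. This is clear for the embeddings.

Assume the claim for one layer and take a head of the next. Its queries, keys, values and increments converge in the same sense. Let $\delta_{\mathtt a},\delta_{\mathtt b}\le0$ be the limiting increments at $\texttt a$ and $\texttt b$.

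If $\delta_{\mathtt a}+\delta_{\mathtt b}<0$, the factors are at most $Ce^{-c(t-s)}$. At each fixed distance $t-s$, the terms of the numerator and the normaliser have limits that do not depend on $\sigma$. The key $s=t$ keeps the normaliser away from zero. Dominated convergence gives a limit of the output that does not depend on $\sigma$.

Otherwise $\delta_{\mathtt a}=\delta_{\mathtt b}=0$. At each fixed distance the factor has a limit of at least $e^{-B}$, so the sum of the factors tends to infinity. The factors are at most 1 and non-decreasing in $s$. Their sums over even and over odd $s<t$ therefore differ by at most 1. So each parity receives half of the total in the limit, while any fixed initial segment and the position $t$ receive a vanishing share. With $q$ the limiting query, the output tends to

$$\frac{e^{\langle q,k_{\mathtt a}\rangle}v_{\mathtt a}+e^{\langle q,k_{\mathtt b}\rangle}v_{\mathtt b}}{e^{\langle q,k_{\mathtt a}\rangle}+e^{\langle q,k_{\mathtt b}\rangle}},$$

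which does not depend on $\sigma$. Continuity of the feed-forward maps completes the induction, and continuity of the last map gives the statement for the scores. ∎
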